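# The Price of Being Fast in Adversarially Robust Kernelized SDU Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

SDU learning trains a classifier from similar pairs, dissimilar pairs and unlabeled points. Its risk estimators divide by the difference of the class priors, so they break down for balanced classes. We ask how much of this loss an efficient robust learner must accept. Suppose that a kernel classifier is robust at radius $\rho$ in feature space. For constant risk at radius $\rho/2$, about $\rho^{-2}$ labels suffice, and so do about $\rho^{-2}$ pairs if time is unlimited. For balanced classes, the standard efficient method has a bound of $\rho^{-4}$ pairs. We give a polynomial-time algorithm that uses $\widetilde{\mathcal O}(\rho^{-8/3})$ pairs for every normalized kernel, distribution and class prior. We also prove that low-degree polynomial tests need $\rho^{-12/5}$ pairs up to logarithms, even for the Gaussian kernel with unlimited unlabeled data. This is evidence that pairwise supervision has a polynomial price which is purely computational.

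## 1 INTRODUCTION

It is often easier to find out whether two examples share a class than to find out the class of either one. Bao et al. (2018) learn a classifier from similar pairs and unlabeled data. Shimada et al. (2021) add dissimilar pairs, which gives SDU learning. Fan et al. (2024) propose a fast adversarial training method for kernelized SDU learning, in which input perturbations are replaced by a ball in feature space.

All of these methods contain the factor $e_c=1/(\pi_+-\pi_-)$, where $\pi_\pm$ are the class priors. It multiplies the sample bounds by $e_c^2$ and is infinite for balanced classes. Bao et al. (2022) avoid it by fitting the product $f(x)f(\hat x)$ to the pair labels. However, their guarantee concerns a global minimizer of a generally nonconvex objective. One can restore convexity with the product kernel on pairs (Ben-Hur and Noble, 2005), but this squares the margin and hence the sample bound, as Table 1 shows.

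This raises a question which, to our knowledge, has not been studied. *When the classes are nearly balanced, can a robust kernel learner be fast and still use as few pairs as it would use labels?*

**Table 1:** Sample sizes for constant risk at margin $\rho$, omitting logarithms. The first three rows specialize standard margin bounds.

| Method | Samples | Balanced classes | Polynomial time |
|---|---|---|---|
| Supervised learning | $\rho^{-2}$ labels | ✓ | ✓ |
| SDU risk (Shimada et al., 2021) | $e_c^2\rho^{-2}$ pairs | ✗ | ✓ |
| Product kernel | $\rho^{-4}$ pairs | ✓ | ✓ |
| Exhaustive search | $\rho^{-2}$ pairs | ✓ | ✗ |
| **Algorithm (Theorem 2)** | $\min\{e_c^2\rho^{-2},\rho^{-8/3}\}$ pairs | ✓ | ✓ |
| **Lower bound (Theorem 3)** | $\rho^{-12/5}$ pairs | ✓ | low-degree tests |

Our contributions are the following.

1. We give an efficient algorithm whose overhead over supervised learning is at most $\widetilde{\mathcal O}(\rho^{-2/3})$ at any prior. It certifies any radius below $\rho$, and the overhead disappears for target risk below $\rho^{2/3}$.
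2. We show that the answer to the question is negative in the low-degree model. An overhead of nearly $\rho^{-2/5}$ is necessary, even if the unlabeled distribution is known exactly.

The two exponents do not match. They narrow the range for the sample exponent from $[2,4]$ to $[12/5,\,8/3]$, with the lower end proved for low-degree tests.

## 2 PRELIMINARY

This section fixes the data model and the robust risk.

### 2.1 Problem Setting of SDU Learning

Let $p$ be a distribution on $\mathcal X\times\{\pm1\}$, so that $\mathbb E[y]=\pi_+-\pi_-$. A *pair* is a triple $(x,\hat x,s)$, where $(x,y)$ and $(\hat x,\hat y)$ are independent draws from $p$ and $s=y\hat y$. It is similar if $s=1$ and dissimilar otherwise. Unlabeled points come from the marginal of $p$. Let $k$ be a kernel with separable RKHS $\mathcal H$ and feature map $\phi$.

**Assumption 1.** *(Normalized kernel)* $k(x,x)=1$ for all $x$.

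**Assumption 2.** *(Robust separability)* Some $f^*\in\mathcal H$ with $\|f^*\|\le1$ satisfies $yf^*(x)\ge\rho>0$ almost surely.

Kernel evaluations, real arithmetic and Gaussian sampling have unit cost. The letters $c,C$ denote positive absolute constants. We write $t_-=\max\{-t,0\}$, $t_+=\max\{t,0\}$, and clip for truncation to $[-1,1]$.

### 2.2 Objective of Robust SDU Learning

For $0\le\epsilon'<\rho$, the risk under feature perturbations of norm at most $\epsilon'$ is
$$R(f)=\Pr[\,yf(x)\le\epsilon'\|f\|\,].$$
If $k(x,\hat x)=k_0(\|x-\hat x\|)$ with $k_0$ decreasing and $\epsilon'=\sqrt{2-2k_0(\epsilon)}$, then $R$ bounds the risk under input perturbations of size $\epsilon$ (Xu et al., 2009).

Exchanging the two classes leaves the data unchanged, so our objective is
$$\bar R(f)=\min\{R(f),R(-f)\}.$$
The remaining sign can be fixed with a few labels. It can also be fixed with $\mathcal O(e_c^2)$ further pairs if the majority class is known (Bao et al., 2022). We write $\tau=\rho-\epsilon'$.

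## 3 PROPOSED METHOD

Call a function $h:\mathcal X\to[-1,1]$ an *anchor* of strength $(\mathbb E[yh(x)])^2$. Since
$$s\,h(\hat x)=y\cdot\hat yh(\hat x),$$
an anchor turns a pair into a label for $x$ with independent multiplicative noise. The constant anchor has strength $e_c^{-2}$, which explains the factor in SDU learning. Our method learns a stronger anchor from the pairs.

### 3.1 Anchors from a Semidefinite Program

Put $\lambda=\rho^{4/3}$. Given $n$ pairs, find an operator $W$ on the span of their features with
$$W\succeq0,\qquad \operatorname{tr}W\le1,\qquad s_i\langle\phi(x_i),W\phi(\hat x_i)\rangle\ge\rho^2/2\quad(i\le n).\tag{1}$$
The projection of $f^*\otimes f^*$ satisfies the last constraints with $\rho^2$ in place of $\rho^2/2$. Thus (1) can be solved in polynomial time from the Gram matrix. Define
$$u(x)=\frac{W^{1/2}\phi(x)}{\sqrt{\lambda+\langle\phi(x),W\phi(x)\rangle}},\qquad a(x,\hat x)=\frac2\pi\arcsin\langle u(x),u(\hat x)\rangle,\qquad K=a|a|.\tag{2}$$

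We round $W$ in two ways. If most of the vectors $W^{1/2}\phi(x_i)$ are short, the normalization preserves much of the margin, and Gaussian rounding gives an anchor. If many are long, the trace bound forces them into about $1/\lambda$ effective dimensions. Many points then have neighbors under $K$, and we propagate a sign through these neighbors.

**Algorithm 1** (Anchors)

1. Draw $n=\lceil C\lambda^{-2}\log^2(2/\lambda)\rceil$ pairs and solve (1).
2. Draw $\lceil200/\sqrt\lambda\rceil$ functions $f\sim N(0,W/\lambda)$. For each, list $h_f(x)=2\Phi(f(x))-1$, where $\Phi$ is the standard normal distribution function.
3. Draw 200 fresh points, called landmarks, and $n$ fresh pairs. For each landmark $x_0$, use the fresh pairs to form
$$G_{x_0}(x)=\frac1n\sum_i s_iK(x_0,x_i)K(x,\hat x_i).$$
4. List $\operatorname{clip}(G_{x_0}/\theta)$ for every landmark and every power of two $\theta\in[10^{-6}\lambda^2,1]$.

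**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1/2$, Algorithm 1 lists an anchor of strength at least $c\rho^{2/3}$.*

The proof is in Appendix B.

### 3.2 Updating Rules

Given anchors, we use the GLM-tron update of Kakade et al. (2011). Its link function vanishes on the region that the adversary can reach:
$$\sigma(t)=\operatorname{sign}(t)\min\{1,(|t|-\epsilon')_+/\tau\}.$$
Start from $f_1=0$, and let proj be the projection onto the unit ball of $\mathcal H$. Each step uses one new pair:
$$f_{t+1}=\operatorname{proj}\Big(f_t+\eta\,\big[\,b\,s_th(\hat x_t)-\sigma(f_t(x_t))\,\big]\,\phi(x_t)\Big).\tag{3}$$

**Algorithm 2** (Refine, with anchor list $\mathcal A$, variance bound $v$ and target risk $\alpha\le v$)

1. Set $\iota=\tau\alpha/192$, $\eta=\iota/v$ and $T=\lceil48/(\eta\tau\alpha)\rceil$.
2. Draw $\mathcal O(\log(1/\delta))$ batches of $T$ pairs. On each batch, run (3) for every $h\in\mathcal A$ and every $b\in\iota\mathbb Z$ with $|b|\le\sqrt{1+v}$. Let $\mathcal F$ be the set of all iterates.
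3. Draw $\lceil C\alpha^{-1}\log(|\mathcal F|/\delta)\rceil$ pairs and return the $f\in\mathcal F$ that certifies the most. Here $f$ *certifies* a pair if $|f(x)|,|f(\hat x)|>\epsilon'\|f\|$ and $sf(x)f(\hat x)>0$.

The full method first calls Algorithm 2 with target $1/8$. It then halves the target repeatedly, each time using the sign of the last output as its anchor.

## 4 SAMPLE COMPLEXITY ANALYSIS

We now state the guarantee for the full method. The proof is in Appendix C.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\alpha,\delta\in(0,1/8]$. There is an algorithm that runs in time $\operatorname{poly}(1/\tau,1/\alpha,\log(1/\delta))$, uses*
$$\widetilde{\mathcal O}\left(\frac1{\tau^2}\Big(\min\{e_c^2,\rho^{-2/3}\}+\frac1\alpha\Big)\right)$$
*pairs, and returns $f\in\mathcal H$ with $\bar R(f)\le\alpha$ with probability at least $1-\delta$. With unlimited time, $\widetilde{\mathcal O}(1/(\tau^2\alpha))$ pairs suffice. The notation hides logarithms of $1/(\tau\alpha\delta)$.*

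**Remark 1.** For $\epsilon'=\rho/2$, the bound is at most $\widetilde{\mathcal O}(\rho^{-8/3}+\rho^{-2}/\alpha)$. This branch needs neither the class prior nor unlabeled data, since landmarks can be taken from pairs.

## 5 COMPUTATIONAL LOWER BOUND

In this section, we construct a testing problem that any learner must solve and show that it is hard for low-degree polynomials. The proofs are in Appendix D.

### 5.1 Setup

Let $m$ be a large integer, $d=m^4$ and $|\Delta|\le m^{-3/2}$. Let $U>0$ have $U^2$ uniform on $[1/2,3/2]$. Using an independent coin, define
$$V=\begin{cases}U/\sqrt m&\text{with probability }m/(m+1),\\ U\sqrt m&\text{with probability }1/(m+1).\end{cases}$$
Then $\mathbb EV^2=1$, while $\mathbb EV\le2/\sqrt m$.

Take $N=4n$ independent labels $y_i$ of mean $\Delta$. Let $\Gamma$ be a multigraph whose $n$ edges are independent uniform elements of $[N]^2$. The observer sees $\Gamma$, the products $s_{ij}=y_iy_j$ on its edges, and points $X_1,\dots,X_N\in\mathbb R^d$. The points follow one of two laws, in which the $Z_i$ are independent standard Gaussian vectors.

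- Under $\mathbb Q$, $X_i=Z_i$.
- Under $\mathbb P$, $X_i=y_iV_iw+(I-ww^\top)Z_i$, where $w$ is a uniform unit vector and the $V_i$ are independent copies of $V$.

Let $p$ be uniform on the examples $(X_i/\|X_i\|,y_i)$. The observer has $n$ independent pairs from $p$ and knows its marginal exactly, so unlabeled data add nothing.

**Proposition 1.** *Let $m,n\to\infty$ with $n\le m^6$. Under $\mathbb P$, with probability $1-o(1)$, the distribution $p$ satisfies Assumption 2 for the kernel $\exp(-\|x-\hat x\|^2/2)$ with $\rho=m^{-5/2}/5$.*

*Suppose that, at this margin, a polynomial-time learner given the marginal and $\lfloor n/2\rfloor$ pairs outputs with probability $0.9$ a classifier of error at most $0.1$ up to sign. Then a polynomial-time test distinguishes $\mathbb P$ from $\mathbb Q$ with total error at most $0.1+o(1)$.*

### 5.2 Results and Discussions

The graph has the same law under both hypotheses, so we condition on it. Define
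$$\mathrm{Adv}_D(\Gamma)=\sup_F\frac{\mathbb E_{\mathbb P}[F\mid\Gamma]}{\sqrt{\mathbb E_{\mathbb Q}[F^2\mid\Gamma]}},$$
where $F$ has degree at most $D$ in $X$ and may depend arbitrarily on $s$ and $\Gamma$. If $\mathrm{Adv}_D\to1$, the two means of every such $F$ differ by a vanishing fraction of its standard deviation under $\mathbb Q$.

**Theorem 3.** *Let $\chi(\Gamma)$ be the sum of the squared sizes of the components of $\Gamma$. Then $\mathbb E\chi\le8n$, and for $1\le D\le m^2/2500$,*
$$\mathrm{Adv}_D(\Gamma)^2\le\exp\big(C\chi(\Gamma)D^2/m^6\big).$$
*In particular, $\mathrm{Adv}_D\to1$ in probability whenever $n=o(\rho^{-12/5}/D^2)$.*

**Remark 2.** The rare large values of $V$ hide $w$ from the covariance. The second-order signal in the pair labels becomes visible at about $m^2d$ samples, and the fourth-order signal in the points at about $d^2/m^2$. The choice $d=m^4$ balances the two.

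**Remark 3.** Failure at polylogarithmic degree is standard evidence of hardness (Kunisky et al., 2019), but it is not a proof against all efficient algorithms. The continuous factor $U$ removes the exact discreteness that known lattice attacks use (Zadik et al., 2022).

## 6 CONCLUSION

For robustly separable data, the factor $e_c^2$ in kernelized SDU learning can be capped at $\rho^{-2/3}$ in polynomial time. With unlimited time it can be removed, but in the low-degree model a factor of nearly $\rho^{-2/5}$ remains. The exact exponent and the case of nonseparable data are left open.

# Supplementary Material

## A RELATED WORK

### A.1 Adversarial Training

Feature-space perturbations go back to Xu et al. (2009) and are developed further by Ribeiro et al. (2025). Montasser et al. (2020) learn robust halfspaces under random label noise. Diakonikolas et al. (2023) and Chandrasekaran et al. (2025) obtain sample bounds quadratic in the inverse margin for noisy halfspaces. The former also prove a computational gap in the accuracy parameter. Our refinement step is a routine adaptation of this line of work. The gap proved here is in the margin exponent and occurs without label noise.

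### A.2 Similarity Learning

The closest work is Bao et al. (2022). Semidefinite programs for pair constraints are standard in metric learning (Xing et al., 2002), and Shamir and Shalev-Shwartz (2014) give distribution-free trace-norm bounds for matrix completion. We borrow Gaussian rounding from Goemans and Williamson (1995) and Feige and Langberg (2006), Gaussian posteriors from Langford and Shawe-Taylor (2002), and landmarks from Balcan et al. (2008). The new step is to show that one of two roundings succeeds for every solution of (1).

Our hard instance uses the hidden-direction framework of Diakonikolas et al. (2017). Its Hermite calculation extends that of Mao and Wein (2021) for planted sparse vectors to labels observed along a graph.

## B PROOF OF THEOREM 1

We first prove two lemmas. Write $\mathbb E_n$ for the average over the pairs used in (1). We often use
$$\tfrac2\pi|t|\le\big|\tfrac2\pi\arcsin t\big|\le|t|.$$

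**Lemma 1.** *Fix $\kappa\in(0,1)$ and let $n\ge C_\kappa\lambda^{-2}\log^2(2/\lambda)$, with $C_\kappa$ large enough. With probability at least $0.9$, the following hold for every finite-rank $W\succeq0$ with $\operatorname{tr}W\le1$.*

*(i) For each of $s\,a(x,\hat x)$ and $\frac12[a(x,x)+a(\hat x,\hat x)]$, the means under $\mathbb E$ and $\mathbb E_n$ differ by at most $\sqrt{\kappa\lambda}$.*

*(ii) If $s_ia(x_i,\hat x_i)\ge0$ for all $i$, then $\mathbb E[(s\,a(x,\hat x))_-^2]\le\kappa\lambda$.*

*Proof.* We use the PAC-Bayes theorem (Seeger, 2002). Fix a loss in $[0,1]$ and a prior $\Pi_0$. With probability $1-\delta$, the empirical and true average losses $L_n,L$ of every posterior $\Pi$ satisfy
$$\mathrm{kl}(L_n\|L)\le\zeta:=\frac{\mathrm{KL}(\Pi\|\Pi_0)+\log((n+1)/\delta)}n .$$
Here kl is the relative entropy of Bernoulli laws. In particular, $|L-L_n|\le\sqrt{\zeta/2}$ and $L\le2L_n+4\zeta$.

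Fix an orthonormal basis of $\mathcal H$. Let $\Pi_0$ be the law of two independent sequences $g,\hat g$ of independent standard Gaussians. Write $g(x)=\sum_jg_j\phi_j(x)$, which converges almost surely for each $x$ and is $N(0,1)$. Let $\Pi_W$ be the law of $(g+f,\hat g+f)$, where $f\sim N(0,W/\lambda)$ is independent. Convexity and the Gaussian shift formula give
$$\mathrm{KL}(\Pi_W\|\Pi_0)\le\mathbb E\|f\|^2\le1/\lambda .$$
The variables $(g+f)(x)$ and $(\hat g+f)(\hat x)$ are centered and jointly Gaussian. Their correlation is $\langle u(x),u(\hat x)\rangle$, also when $x=\hat x$. By the arcsine identity, the product $S(x,\hat x)$ of their signs satisfies
$$\mathbb E_{\Pi_W}S(x,\hat x)=a(x,\hat x)=\mathbb E_f[h_f(x)h_f(\hat x)].\tag{4}$$

For (i), apply the theorem to $sS(x,\hat x)$ and to $\frac12[S(x,x)+S(\hat x,\hat x)]$, rescaled to $[0,1]$. The deviations are at most $C\sqrt{(1/\lambda+\log n)/n}\le\sqrt{\kappa\lambda}$.

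For (ii), let $J=\lceil\log_2n\rceil$ and $\theta_j=2^{-j}$ for $1\le j\le J$. Take $k_j=\lceil8\theta_j^{-2}\log n\rceil$ independent copies of the prior and of the posterior, so that the divergence is at most $k_j/\lambda$. Let $\bar S$ be the average of the sign products, and use the loss $\mathbf 1\{s\bar S\le-\theta_j/2\}$. Hoeffding's inequality gives
$$L_n\le1/n,\qquad L\ge(1-1/n)\Pr[sa\le-\theta_j].$$
After a union bound over $j$, we have $\Pr[sa\le-\theta_j]\le C\theta_j^{-2}\log n/(\lambda n)$. Hence
$$\mathbb E(sa)_-^2\le4^{-J}+\sum_{j\le J}4\theta_j^2\Pr[sa\le-\theta_j]\le\frac{C\log^2n}{\lambda n}\le\kappa\lambda.\qquad\square$$

**Lemma 2.** *Let $q(x)=\mathbb E_{\hat x}[a(x,\hat x)^2]$ and $c_0=10^{-5}$. If $\mathbb E\|u(x)\|^2\ge1/16$, then $\Pr[q(x)\ge c_0\lambda]\ge1/32$.*

*Proof.* Let $B=\{q<c_0\lambda\}$ and $M=\mathbb E[\mathbf 1_B\,u\otimes u]$. Then $M=W^{1/2}\Sigma W^{1/2}$, where
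$$\Sigma=\mathbb E\Big[\frac{\mathbf 1_B\,\phi\otimes\phi}{\lambda+\langle\phi,W\phi\rangle}\Big],\qquad\operatorname{tr}\Sigma\le1/\lambda.$$
The quantity $\operatorname{tr}M^{1/2}$ is the trace norm of $\Sigma^{1/2}W^{1/2}$. It is therefore at most $\sqrt{\operatorname{tr}\Sigma\operatorname{tr}W}\le\lambda^{-1/2}$. Also,
$$\operatorname{tr}M^2=\mathbb E[\mathbf 1_B(x)\mathbf 1_B(\hat x)\langle u(x),u(\hat x)\rangle^2]\le\tfrac{\pi^2}4c_0\lambda.$$
Hölder's inequality on the eigenvalues of $M$ gives
$$(\operatorname{tr}M)^3\le(\operatorname{tr}M^{1/2})^2\operatorname{tr}M^2\le\pi^2c_0/4<32^{-3}.$$
Since $\|u\|\le1$, we conclude that $\Pr[B^c]\ge\mathbb E\|u\|^2-\operatorname{tr}M\ge1/32$. $\square$

*Proof of Theorem 1.* Take $\kappa$ to be a sufficiently small absolute constant, and assume the event of Lemma 1. We may also assume $\lambda^2n\ge1/\kappa$. Call $x$ *long* if $\langle\phi(x),W\phi(x)\rangle\ge\lambda$. Note that $\rho^2/\lambda=\sqrt\lambda=\rho^{2/3}$.

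**Case 1: at most a quarter of the $2n$ training points are long.** At least half of the pairs contain no long point. For these, (1) gives
$$s_i\langle u(x_i),u(\hat x_i)\rangle\ge\frac{\rho^2/2}{2\lambda}=\frac{\sqrt\lambda}4.$$
The other pairs contribute nonnegatively, so $\mathbb E_n[sa]\ge\sqrt\lambda/(4\pi)$. By (4), the independence of the two points, and Lemma 1(i),
$$\mathbb E_f\big(\mathbb E[yh_f(x)]\big)^2=\mathbb E[sa]\ge\sqrt\lambda/20 .$$
Strength is at most one, so each draw has strength at least $\sqrt\lambda/40$ with probability at least $\sqrt\lambda/40$. Step 2 therefore fails with probability at most $e^{-5}$.

**Case 2: more than a quarter are long.** A long point has $a(x,x)\ge1/3$. Lemma 1(i) gives
$$\mathbb E\|u\|^2\ge\mathbb Ea(x,x)\ge1/12-\sqrt\kappa\ge1/16,$$
so Lemma 2 applies. By Assumption 2, $y$ is a function of $x$. Define
$$\nu(x)=\mathbb E_{\hat x}\big[(y\hat y\,a(x,\hat x))_-^2\big],\qquad e(x)=y\,\mathbb E_{\hat x}[\hat yK(x,\hat x)]=q(x)-2\nu(x).$$
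Call $x$ *clean* if $\nu(x)\le\sqrt\kappa\lambda$. By Lemma 1(ii), the points that are not clean have mass at most $\sqrt\kappa$. A landmark is thus clean with $q\ge c_0\lambda$ with probability at least $1/64$. With probability at least $0.95$, one of the 200 landmarks has both properties. Fix such an $x_0$, with label $y_0$. It satisfies $e(x_0)\ge q(x_0)/2\ge c_0\lambda/2$.

For fixed $x$, put
$$\bar q=\frac{q(x)}\lambda,\qquad Y=\frac{y_0\,y\,G_{x_0}(x)}{e(x_0)\lambda}.$$
Over the fresh pairs, $\mathbb EY=e(x)/\lambda$. This is at least $\bar q-2\sqrt\kappa$ if $x$ is clean. Since $K^2\le a^2$,
$$\operatorname{Var}Y\le\frac{q(x_0)q(x)}{n\,e(x_0)^2\lambda^2}\le\frac{4\bar q}{c_0\lambda^2n}\le\frac{4\kappa\bar q}{c_0}.$$
We have $(\bar q/2+\sqrt\kappa)^2\ge2\bar q\sqrt\kappa$. For clean $x$, Chebyshev's inequality therefore shows that
$$Y\ge\bar q/2-3\sqrt\kappa\tag{5}$$
fails with probability at most $2\sqrt\kappa/c_0$. Now average over $x$ and apply Markov's inequality. With probability at least $0.9$, the set of $x$ violating (5) has mass at most $30\sqrt\kappa/c_0$.

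The list contains $h=\operatorname{clip}(G_{x_0}/\theta)$ for some $\theta\in[e(x_0)\lambda,\,2e(x_0)\lambda)$. Wherever (5) holds, $y_0yh(x)\ge\min\{1,\bar q/4\}-3\sqrt\kappa$. By Lemma 2,
$$y_0\,\mathbb E[yh(x)]\ge\frac{c_0}{128}-3\sqrt\kappa-\frac{60\sqrt\kappa}{c_0}\ge\frac{c_0}{256}.$$
So this anchor has constant strength. In either case, the total failure probability is below $1/2$. $\square$

## C PROOF OF THEOREM 2

**Lemma 3.** *Let $\alpha\le\min\{v,1\}$, and suppose that $\mathcal A$ contains an anchor of strength at least $1/(1+v)$. With probability at least $1-\delta$, Algorithm 2 returns $f$ with $\bar R(f)\le\alpha$. It uses $\mathcal O\big(v\tau^{-2}\alpha^{-2}\log(1/\delta)+\alpha^{-1}\log(|\mathcal F|/\delta)\big)$ pairs.*

*Proof.* Let $h$ be that anchor and let $\mu=\mathbb E[yh(x)]$. Some grid value $b$ has $|b\mu-1|\le\iota$. The response in (3) is $\xi y$, where $\xi=b\hat yh(\hat x)$ is independent of $(x,y)$. We have $|\mathbb E\xi-1|\le\iota$ and
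$$\mathbb E(\xi-1)^2\le b^2-2b\mu+1\le v+2\iota\le2v.$$

Put $L(f)=\mathbb E(y-\sigma(f(x)))^2$. For $\|f\|\le1$, a robust error forces $y\sigma(f(x))\le0$, so $R(f)\le L(f)$. The link $\sigma$ is nondecreasing and $1/\tau$-Lipschitz, and $\sigma(f^*(x))=y$. Hence
$$(y-\sigma(f(x)))(f^*(x)-f(x))\ge\tau\,(y-\sigma(f(x)))^2.$$
Expanding (3) and using $|f^*(x)-f_t(x)|\le2$ gives
$$\mathbb E\|f_{t+1}-f^*\|^2\le\mathbb E\|f_t-f^*\|^2-2\eta\big(\tau\mathbb EL(f_t)-2\iota\big)+\eta^2\big(2\mathbb EL(f_t)+4v\big).$$
Sum over $t$ and use $\eta\le\tau/2$:
$$\frac1T\sum_{t\le T}\mathbb EL(f_t)\le\frac1{\eta\tau T}+\frac{4\iota}\tau+\frac{4\eta v}\tau\le\frac\alpha{16}.\tag{6}$$
Each batch thus produces an iterate with $R\le\alpha/8$ with probability at least $1/2$. Some batch does so with probability at least $1-\delta/2$.

For the selection step, let $p_\pm=\Pr[\pm yf(x)>\epsilon'\|f\|]$. The probability that $f$ fails to certify a pair is $1-p_+^2-p_-^2$. Since $\bar R(f)=1-\max\{p_+,p_-\}$ and $p_++p_-\le1$, this probability lies in $[\bar R(f),2\bar R(f)]$. By multiplicative Chernoff bounds, with probability $1-\delta/2$, the good iterate has empirical failure rate at most $\alpha/2$, while every candidate with $\bar R>\alpha$ has a larger rate. $\square$

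*Proof of Theorem 2.* If $e_c^2\le\rho^{-2/3}$, take $\mathcal A=\{1\}$ and $v=e_c^2$. Otherwise, merge the lists from $\mathcal O(\log(1/\delta))$ runs of Algorithm 1 and take $v=C\rho^{-2/3}$. These runs cost $\widetilde{\mathcal O}(\rho^{-8/3})\le\widetilde{\mathcal O}(\tau^{-2}\rho^{-2/3})$ pairs. In both cases, Lemma 3 reaches risk $1/8$ with $\widetilde{\mathcal O}(v/\tau^2)$ further pairs.

Suppose next that $\bar R(f)\le2\alpha'\le1/8$. The anchor $\operatorname{sign}f$ has strength at least $(1-4\alpha')^2\ge1/(1+16\alpha')$. Lemma 3 with $v=16\alpha'$ reaches risk $\alpha'$ using $\widetilde{\mathcal O}(1/(\tau^2\alpha'))$ pairs. Summing the geometric series and dividing $\delta$ among the calls proves the sample bound. Every list has polynomial size, which gives the running time.

With unlimited time, replace the response in (3) by a guessed label. Take $\eta=\tau/2$ and $T=\lceil32/\tau^2\rceil$, and try all $2^T$ label sequences. For the correct sequence, the last two terms in (6) are absent. Hence some iterate has $R\le1/8$ with probability at least $1/2$. After $\mathcal O(\log(1/\delta))$ repetitions, the signs of all iterates include an anchor of constant strength, and $\log|\mathcal A|=\widetilde{\mathcal O}(\tau^{-2})$. Lemma 3 and the same halving argument complete the proof. $\square$

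## D PROOF OF THE LOWER BOUND

Let $\psi_k=\mathrm{He}_k/\sqrt{k!}$ be the orthonormal Hermite polynomials. Put $a_k=\mathbb E\psi_k(V)$ and $\beta=\operatorname{artanh}\Delta$. For large $m$, $\beta^2\le2m^{-3}$.

**Lemma 4.** *We have $a_0=1$, $a_1^2\le4/m$, $a_2=0$, and $a_k^2\le4\cdot25^km^{k-2}$ for $k\ge3$.*

*Proof.* The first three claims follow from $\mathbb EV\le2/\sqrt m$ and $\mathbb EV^2=1$. For a standard Gaussian $Z$, we have $\mathrm{He}_k(t)=\mathbb E(t+iZ)^k$, so $|\mathrm{He}_k(t)|\le(|t|+\sqrt k)^k$. With $k!\ge(k/e)^k$, this gives
$$|\psi_k(t)|\le(2\sqrt e\max\{1,|t|\})^k.$$
Since $2\sqrt e\sqrt{3/2}<5$, we get $|a_k|\le5^k\big(1+m^{k/2}/(m+1)\big)\le2\cdot5^km^{k/2-1}$. $\square$

**Lemma 5.** *We have $\mathbb E\chi\le2N$. For fixed $\Gamma$, a component $\mathcal C$ of size $\ell$ and a set $I\subseteq\mathcal C$, the quantity $\mathbb E\big(\mathbb E[\prod_{i\in I}y_i\mid s]\big)^2$ equals $1$ if $|I|$ is even. It is at most $2\beta^2\ell$ if $|I|$ is odd.*

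*Proof.* The number $\chi$ counts ordered pairs of connected vertices. Counting simple paths of each length $j$ gives
$$\mathbb E\chi\le\sum_{j\ge0}N^{j+1}(2n/N^2)^j=2N.$$
The products $s$ determine the labels on $\mathcal C$ up to a common sign, which settles the even case. A labeling has prior weight proportional to $\exp(\beta\sum_iy_i)$. In the odd case, the quantity is therefore
$$\mathbb E\tanh^2\Big(\beta\sum_{i\in\mathcal C}y_i\Big)\le\min\{1,\beta^2(\ell+\ell^2\Delta^2)\}\le2\beta^2\ell .$$
The last step uses the second term of the minimum if $\ell\Delta^2\le1$, and $|\beta|\ge|\Delta|$ otherwise. $\square$

### D.1 Proof of Theorem 3

The bound on $\mathbb E\chi$ is in Lemma 5. Fix $\Gamma$. The vector $s$ has the same law under both hypotheses and is independent of $X$ under $\mathbb Q$. Expanding $F$ in multivariate Hermite polynomials, with coefficients depending on $s$, gives
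$$\mathrm{Adv}_D^2=\mathbb E_s\sum_{|\omega|\le D}\big(\mathbb E_{\mathbb P}[\psi_\omega(X)\mid s]\big)^2 .$$
For one point,
$$\mathbb E\big[e^{\langle z,X_i\rangle-\|z\|^2/2}\mid w,y\big]=\mathbb E_V\,e^{y_iV\langle z,w\rangle-\langle z,w\rangle^2/2}.$$
Comparing coefficients shows that, for $\omega_i\in\mathbb N^d$ with $|\omega_i|=k_i$,
$$\mathbb E[\psi_{\omega_i}(X_i)\mid w,y]=\sqrt{k_i!/\omega_i!}\;w^{\omega_i}y_i^{k_i}a_{k_i}.$$
Let $\hat w$ be an independent copy of $w$. The points are independent given $(w,y)$, and $w$ is independent of $y$. The multinomial theorem then yields
$$\mathrm{Adv}_D^2=\sum_{k\in\mathbb N^N,\ |k|\le D}\mathbb E\langle w,\hat w\rangle^{|k|}\ \prod_ia_{k_i}^2\ \ \mathbb E\Big(\mathbb E\Big[\prod_iy_i^{k_i}\,\Big|\,s\Big]\Big)^2.\tag{7}$$

Odd moments of $\langle w,\hat w\rangle$ vanish, and $\mathbb E\langle w,\hat w\rangle^{2j}\le(2j/d)^j$. So the first factor is at most $r^{|k|}$, where $r=\sqrt D/m^2$. All terms are nonnegative, so we may substitute this bound and drop the restriction $|k|\le D$. Define
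$$A=\sum_{k\text{ even}}a_k^2r^k,\qquad B=\sum_{k\text{ odd}}a_k^2r^k.$$
Since $25mr\le1/2$, Lemma 4 gives
$$0\le A-1\le Cm^2r^4=\frac{CD^2}{m^6},\qquad B\le\frac{4r}m+Cmr^3\le\frac{C\sqrt D}{m^3}.$$

The last factor in (7) is a product over components, so the whole sum factorizes. Within a component of size $\ell$, group the terms by the set of indices with odd $k_i$. By Lemma 5 and $\binom\ell j\le\ell^j/j!$, the component contributes at most
$$A^\ell\big(\cosh(\ell B)+2\beta^2\ell\sinh(\ell B)\big)\le\exp\big(\ell(A-1)+\tfrac12\ell^2B^2+2\beta^2\ell^2B\big).$$
Here we used $\sinh t\le t\cosh t$ and $\cosh t\le e^{t^2/2}$. The exponent is at most $C\ell^2D^2/m^6$. Multiplying over components proves the stated bound. The final claim follows from Markov's inequality, $\mathrm{Adv}_D\ge1$ and $m^6=(5\rho)^{-12/5}$. $\square$

### D.2 Proof of Proposition 1

Under $\mathbb P$, all points satisfy $\|X_i\|\le2\sqrt d$ with probability at least $1-Ne^{-cd}$. The function $f^*(x)=\langle w,x\rangle e^{-\|x\|^2/2}$ has norm one in the Gaussian RKHS. Since $V_i\ge(2m)^{-1/2}$,
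$$y_if^*(X_i/\|X_i\|)\ge\frac{e^{-1/2}}{\sqrt{2m}\cdot2m^2}\ge\frac{m^{-5/2}}5 .$$

Run the learner on half of the edges, stopping it at its time bound. Let $h_i\in\{\pm1\}$ be its predictions, chosen arbitrarily if it fails to answer, and put $\mu=N^{-1}\sum_iy_ih_i$. Each remaining edge satisfies $s_{ij}=h_ih_j$ with conditional probability $(1+\mu^2)/2$, independently of the others. Declare $\mathbb P$ if more than $2/3$ of them do.

Under $\mathbb P$, this conditional probability is at least $0.82$ with probability at least $0.9-o(1)$. Under $\mathbb Q$, the points are independent of the labels, and different components of the training graph are independent given its products $s$. Split the double sum in $\mu^2$ according to whether the two vertices share a component. Cauchy–Schwarz and Lemma 5 give
$$\mathbb E\mu^2\le\frac{\mathbb E\chi}{N^2}+\frac1N\sum_i\mathbb E\big(\mathbb E[y_i\mid s,\Gamma]\big)^2\le\frac2N+4\beta^2=o(1),$$
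where $\Gamma$ and $\chi$ now refer to the training graph. The agreement rate under $\mathbb Q$ therefore tends to $1/2$ in probability, and the test has the stated error. $\square$
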